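# RESTLESS BANDIT MARGINAL PRODUCTIVITY INDICES: A SHORT PROOF OF THE INDEX SOLUTION TO THE RELAXED MULTI-PROJECT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the two main theorems of Niño-Mora (2004b), which solve a relaxed multi-project *restless bandit problem (RBP)* by merging the projects' *marginal productivity indices (MPIs)*. The setting is the original one: finitely many projects, indexable relative to threshold policies, with finite or countable state spaces and general cost and work measures. The contributions are: (i) a single inequality that yields both the relaxed cost function, on the work range the merge reaches, and the optimality of the algorithm's output, whenever it stops; (ii) conditions that secure these two provisos, which are implicit in the original, and an example showing that they cannot be dropped; and (iii) a transform-free proof of the work bound used for the multiclass $M/G/1$ queue, with load below one and finite service variances.

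**Keywords:** Restless bandit, marginal productivity index, relaxation, marginal allocation, performance bound, multiclass queue.

## 1 Introduction

This paper revisits the lower bound on optimal cost for the multi-project RBP obtained in Niño-Mora (2004b), referred to below as NM. In the RBP, several stochastic projects compete for an operator. Whittle (1988) bounded its optimal value by constraining only average activity, and then pricing that constraint. NM extends this approach to general work measures and countable state spaces, building on the single-project theory of Niño-Mora (2004a, 2006).

NM's main results are its Theorems 3.11 and 3.12. The first gives the least cost at each level of total work. The second states that a greedy algorithm, RELAXED, solves the relaxed problem. They are reached through a Minkowski-sum decomposition of the achievable region, a convex reformulation, a Lagrangian decomposition, weak duality, sufficient optimality conditions and an ordering lemma. The second theorem is then read off the efficient frontier supplied by the first.

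We know of no other proof of these theorems in this generality. Lagrangian bounds have since been developed for related models. See, e.g., Liu and Zhao (2010), Glazebrook et al. (2011) and Niño-Mora (2022), and the review in Niño-Mora (2023).

Our proof rests on one observation: *a pool of indexable projects satisfies the inequality that defines a single indexable project*. Each threshold policy is optimal on an interval of wages. The algorithm moves to the first right endpoint of the current intervals, and replaces the interval ending there by the one beginning there. The intervals therefore always share a wage, at which the projects' inequalities can be added.

The ingredients are classical. Adding inequalities at a common price is the device of Everett (1963). Greedy allocation justified by such prices is the marginal analysis of Fox (1966). The induction on intervals condenses NM's Lemma 3.10. We claim no new optimization principle, only a more economical proof.

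### 1.1 Contributions

(i) We derive both theorems from the indexability assumption through one lemma. No achievable region, convexity argument or dual problem is used, and neither theorem depends on the other. Ties, negative indices and a slack work constraint are covered.

(ii) We make the theorems' scope explicit. Theorem 3.12 of NM concerns the algorithm's output, and so presupposes that it stops. Theorem 3.11 is worded for all achievable work levels, but its interpolating function is defined, and its proof applies, only at the levels the algorithm reaches. We prove it at all those levels, give conditions under which there are no others, and show that the formula can fail beyond them.

(iii) We prove NM's Proposition 4.1, on the multiclass $M/G/1$ queue, by a workload balance and the Pollaczek–Khinchine mean formula. This replaces its busy-period transform calculation.

### 1.2 Structure of the paper

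Section 2 states the assumptions and the algorithm. Sections 3.1 and 3.2 contain the whole proof of the main theorems, and Section 3.3 examines their scope. Section 4 treats the queueing bound.

## 2 Multi-project RBP

### 2.1 Problem description

Project $k\in\mathbb K=\{1,\dots,K\}$ has state space $N_k=\{j\in\mathbb Z:\ell_k^0\le j\le \ell_k^1\}$, where $-\infty<\ell_k^0<\ell_k^1\le+\infty$. Each of its admissible policies $\pi_k\in\Pi_k$ has a real *work measure* $g_k^{\pi_k}$ and a real *cost measure* $f_k^{\pi_k}$. For $j\in N_k$, the *threshold policy* $S_k(j)\in\Pi_k$ works exactly in the states above $j$. We write its measures as $g_k(j)$ and $f_k(j)$.

**Assumption 2.1** *Every project $k$ has the following properties.*

(i) *The work $g_k(j)$ is strictly decreasing in $j$.*

(ii) *For $j\in N_k\setminus\{\ell_k^0\}$ and $q\in[0,1]$, there is a randomized policy $S_k^q(j)\in\Pi_k$ whose work-cost pair is $q$ times that of $S_k(j-1)$ plus $1-q$ times that of $S_k(j)$.*

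(iii) *There is a nondecreasing real MPI $\nu_k^*(j)$, $j\in N_k\setminus\{\ell_k^0\}$, such that, for all $j\in N_k$ and $\pi_k\in\Pi_k$,*

$$
f_k^{\pi_k}+\nu g_k^{\pi_k}\ \ge\ f_k(j)+\nu g_k(j)\quad\text{for real }\nu\in I_k(j)\triangleq[\nu_k^*(j),\nu_k^*(j+1)].\tag{1}
$$

*Here $\nu_k^*(\ell_k^0)=-\infty$ and, if $N_k$ is finite, $\nu_k^*(\ell_k^1+1)=+\infty$.*

**Remark 2.2** These are the single-project hypotheses that NM takes from Niño-Mora (2004a), in the form in which its proof of Theorem 3.11 uses them. Part (iii) is its indexability Assumption 3.2: threshold $j$ is optimal when work is paid a *wage* $\nu\in I_k(j)$.

### 2.2 Relaxed problem

In the relaxed system every project has an operator to itself. A *relaxed policy* $\pi\in\widehat\Pi$ gives project $k$ measures $g_k^\pi$ and $f_k^\pi$, with totals $g^\pi=\sum_k g_k^\pi$ and $f^\pi=\sum_k f_k^\pi$. We retain parts (ii) and (iii) of NM's Assumption 3.3.

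**Assumption 2.3**

(i) *Every decentralized policy $(\pi_k)_{k\in\mathbb K}$, with $\pi_k\in\Pi_k$, belongs to $\widehat\Pi$, and gives project $k$ the measures of $\pi_k$.*

(ii) *For every $\pi\in\widehat\Pi$ and $k\in\mathbb K$, some policy in $\Pi_k$ achieves the pair $(g_k^\pi,f_k^\pi)$.*

Assumptions 2.1 and 2.3 are in force through Section 3. Given a real budget $\widehat g$, the *relaxed problem* is

$$
\text{minimize } f^\pi\quad\text{subject to } g^\pi\le\widehat g,\quad \pi\in\widehat\Pi.\tag{2}
$$

If all single-operator policies are feasible for (2), its value is a lower bound for the RBP. The *relaxed cost function* is

$$
\widehat C(b)\triangleq\inf\{f^\pi:g^\pi=b,\ \pi\in\widehat\Pi\},\qquad b\in\widehat{\mathbb B}\triangleq\{g^\pi:\pi\in\widehat\Pi\}.
$$

### 2.3 Algorithm

Start from $\mathbf j^0=(\ell_k^0)_{k\in\mathbb K}$ and $\nu^{-1}=-\infty$. Given $\mathbf j^n$, let

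$$
\nu^n\triangleq\min_k\nu_k^*(j_k^n+1),\qquad g^n\triangleq\sum_k g_k(j_k^n),\qquad f^n\triangleq\sum_k f_k(j_k^n).
$$

If $\nu^n=+\infty$, all thresholds are at their largest values and the recursion ends. Otherwise we call $n$ a *step*: choose any $k_n$ attaining the minimum, and obtain $\mathbf j^{n+1}$ by raising coordinate $k_n$ by one. Then $g^{n+1}<g^n$.

For a step $n$ and $b\in[g^{n+1},g^n]$, let $\pi^n(b)$ be the decentralized policy that uses $S_k(j_k^n)$ on each $k\ne k_n$, and $S_{k_n}^q(j_{k_n}^{n+1})$ on $k_n$, where

$$
q=\frac{b-g^{n+1}}{g^n-g^{n+1}}.
$$

Its work is $b$ and its cost is $qf^n+(1-q)f^{n+1}$.

> **Algorithm RELAXED**
>
> 1. Stop at the first step $n$ with $g^{n+1}\le\widehat g$ and $\nu^n\ge0$.
> 2. If $\widehat g<g^n$, let $\nu^*=\nu^n$ and $\widehat\pi^*=\pi^n(\widehat g)$. Otherwise let $\nu^*=0$ and $\widehat\pi^*=\pi^n(g^n)$.
> 3. Return $\widehat\pi^*$ and $\widehat f=f^n+\nu^*(g^n-\widehat g)$.

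This is Figure 3 of NM with two misprints corrected. The initialization there should set $\mathbf j^0$, and the last branch should return the cost $f^n$ instead of the work $g^n$.

## 3 Solution of the relaxed problem

### 3.1 Pooling the projects

We first show that the pool satisfies (1), with the $\nu^n$ as its index values.

**Lemma 3.1**

(a) *Whenever $\mathbf j^n$ is defined, $\nu^{n-1}\le\nu^n$ and*

$$
f^\pi\ \ge\ f^n+\nu\,(g^n-g^\pi)\quad\text{for all }\pi\in\widehat\Pi\text{ and real }\nu\in[\nu^{n-1},\nu^n].\tag{3}
$$

(b) *Policy $\pi^n(b)$ has cost $f^n+\nu^n(g^n-b)$.*

*Proof.* (a) Suppose that the $K$ intervals $I_k(j_k^n)$ all contain $\nu^{n-1}$, as they do for $n=0$. Their least right endpoint is $\nu^n$, so $\nu^{n-1}\le\nu^n$ and they all contain $[\nu^{n-1},\nu^n]$. Adding (1) over $k$, as Assumption 2.3(ii) allows, gives (3). Step $n$ changes just one interval, to an interval beginning at $\nu^n$. So all the new intervals contain $\nu^n$, and the induction continues.

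(b) The wage $\nu^n$ is allowed in (3) for both $n$ and $n+1$. Hence $f^n+\nu^ng^n$ and $f^{n+1}+\nu^ng^{n+1}$ both equal the minimum of $f^\pi+\nu^ng^\pi$ over $\widehat\Pi$. The mixture $\pi^n(b)$ has the same value, and its work is $b$. $\square$

### 3.2 Relaxed cost function and optimal decentralized policy

The next two results are Theorems 3.11 and 3.12 of NM.

**Theorem 3.2** *For every step $n$ and $b\in[g^{n+1},g^n]$, policy $\pi^n(b)$ attains $\widehat C(b)$, and*

$$
\widehat C(b)=f^n+\nu^n(g^n-b)=\max_{m}\,\{f^m+\nu^m(g^m-b)\},\tag{4}
$$

*where $m$ ranges over all steps. Thus $\widehat C$ is piecewise linear and convex on the union of these intervals.*

*Proof.* By (3), each term of the maximum is at most $\widehat C(b)$. By Lemma 3.1(b), the term $m=n$ is the cost of a policy with work $b$, so it is also at least $\widehat C(b)$. $\square$

**Theorem 3.3** *Whenever RELAXED stops, $\widehat\pi^*$ is optimal for the relaxed problem (2), and the optimal value is $\widehat f$.*

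*Proof.* Policy $\widehat\pi^*$ has work $\min(\widehat g,g^n)$, so it is feasible. Its cost is $\widehat f$ by Lemma 3.1(b).

The wage $\nu^*$ is nonnegative and lies in $[\nu^{n-1},\nu^n]$. This is immediate if $\widehat g<g^n$. If $g^n\le\widehat g$, then either $n=0$ or step $n-1$ failed the stopping test through its sign condition. In both cases $\nu^{n-1}<0=\nu^*\le\nu^n$.

By (3), every feasible $\pi$ therefore satisfies

$$
f^\pi\ \ge\ f^n+\nu^*(g^n-g^\pi)\ \ge\ f^n+\nu^*(g^n-\widehat g)=\widehat f.\qquad\square
$$

### 3.3 Scope of the algorithm

The proofs above do not depend on this subsection, which addresses when the recursion reaches every work level and when RELAXED stops. Both conditions below hold vacuously if all state spaces are finite.

**Proposition 3.4** *Suppose that one of the following holds.*

(i) *Every project with infinite $N_k$ has $g_k(j)\to-\infty$ as $j\to\infty$.*

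(ii) *Every project with infinite $N_k$ has an unbounded MPI, and each of its policies works at least as much as some threshold policy.*

*Then the intervals $[g^{n+1},g^n]$ cover $\widehat{\mathbb B}$, so (4) holds on all of $\widehat{\mathbb B}$. If, further, (2) is feasible and $\nu^n\ge0$ at some step, then RELAXED stops.*

*Proof.* Fix $\pi\in\widehat\Pi$. Letting $\nu\to-\infty$ in (3) with $n=0$ gives $g^\pi\le g^0$. It remains to find $n$ with $g^n\le g^\pi$. If the recursion ends at $n$, this follows by letting $\nu\to+\infty$ in (3).

Otherwise some project is advanced infinitely often. Under (i), this gives $g^n\to-\infty$. Under (ii), it gives $\nu^n\to+\infty$, and then $\nu^n\le\nu_k^*(j_k^n+1)$ forces $j_k^n\to\ell_k^1$ for every $k$. Hence $g_k(j_k^n)\le g_k^\pi$ for large $n$. This holds by hypothesis when $N_k$ is infinite, and by letting $\nu\to+\infty$ in (1) when it is finite. Summing gives $g^n\le g^\pi$.

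For the last claim, feasibility and the covering give a step with $g^{n+1}\le\widehat g$. Each half of the stopping test stays true once it holds, so both hold at some step. $\square$

**Remark 3.5** If all state spaces are finite and all indices are negative, the recursion ends at some $n$ without passing the test. Taking $\nu=0$ and $\nu\to+\infty$ in (3) shows that the final thresholds minimize both cost and work. They therefore solve (2) whenever it is feasible.

**Example 3.6** The provisos of Theorems 3.2 and 3.3 do not follow from the assumptions. Take two projects whose states never change, with work and cost discounted at rate $1$. Project 1 has $N_1=\{0,1,\dots\}$ and starts in state $j\ge1$ with probability $2^{-j}$. Project 2 has $N_2=\{0,1\}$ and starts in state $1$. Project $k$ costs $k$ per unit time while rested, and nothing while worked. Admit all policies that give project 1 positive work.

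Then $f_k^\pi=k(1-g_k^\pi)$, and Assumptions 2.1 and 2.3 hold with $\nu_k^*\equiv k$. The recursion always selects project 1, so

$$
\nu^n=1,\qquad g^n=1+2^{-n},\qquad f^n=1-2^{-n}.
$$

With the single-operator budget $\widehat g=1$, RELAXED never stops. Also, $f^\pi=3-2g^\pi+g_1^\pi$ gives $\widehat C(1/2)=2$, whereas every term of the maximum in (4) equals $3/2$ at $b=1/2$.

## 4 Application to the work bound for a multiclass queue

To apply Theorem 3.3 to a make-to-order/make-to-stock $M/G/1$ queue, NM needs a budget $\widehat g$ respected by every scheduling policy. In that model, class $k$ orders arrive as a Poisson process of rate $\lambda_k$. Their production times have mean $1/\mu_k$ and finite variance $\sigma_k^2$. Arrival streams and production times are independent, and $\rho=\sum_k\lambda_k/\mu_k<1$.

A class in state $j$ has $j-\ell_k^0\ge0$ outstanding jobs. The system starts in state $\mathbf i$ with no job in progress. With $a(t)\in\{0,1\}$ indicating that the machine is busy, the *bias work measure* is

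$$
g_{\mathbf i}^\pi\triangleq\limsup_{\alpha\searrow0}\ \mathbb E_{\mathbf i}^\pi\int_0^\infty e^{-\alpha t}\,(a(t)-\rho)\,dt.
$$

We use the Pollaczek–Khinchine mean formula in the following form; see Asmussen (2003). If $A$ is a compound Poisson process with nonnegative jumps, $\mathbb EA(1)=\rho<1$ and $\operatorname{Var}A(1)<\infty$, then

$$
\mathbb E\sup_{u\ge0}\,(A(u)-u)=\frac{\operatorname{Var}A(1)}{2(1-\rho)}.\tag{5}
$$

The next result is NM's Proposition 4.1, where the lowest state $\ell_k^0$ is written $s_k$. Its proof uses the workload balance behind the conservation law in Kleinrock (1976, Ch. 3).

**Proposition 4.1** *In this model, every admissible scheduling policy satisfies*

$$
g_{\mathbf i}^\pi\ \le\ \widehat g_{\mathbf i}\triangleq\sum_k\frac{i_k-\ell_k^0}{\mu_k}-\frac{\sum_k\lambda_k(\mu_k^{-2}+\sigma_k^2)}{2(1-\rho)}.
$$

*Proof.* Attach to each job its production time. Let $A(t)$ be the total work arriving in $(0,t]$, and let $V(t)\ge0$ be the unfinished work. Then $V(t)=V(0)+A(t)-\int_0^ta(s)\,ds$ and $\mathbb EA(t)=\rho t$, so

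$$
G(t)\triangleq\mathbb E\int_0^t(a(s)-\rho)\,ds=\sum_k\frac{i_k-\ell_k^0}{\mu_k}-\mathbb EV(t).
$$

Since $V\ge0$ and $a\le1$, we have $V(t)\ge A(t)-A(t-u)-u$ for all $u\in[0,t]$. Reversing time in $A$ gives

$$
\mathbb EV(t)\ge\mathbb E\sup_{0\le u\le t}(A(u)-u).
$$

Here $\operatorname{Var}A(1)=\sum_k\lambda_k(\mu_k^{-2}+\sigma_k^2)$. Monotone convergence and (5) thus yield $\limsup_{t\to\infty}G(t)\le\widehat g_{\mathbf i}$. Finally, $|G(t)|\le t$, so integration by parts gives

$$
g_{\mathbf i}^\pi=\limsup_{\alpha\searrow0}\ \alpha\int_0^\infty e^{-\alpha t}G(t)\,dt\ \le\ \limsup_{t\to\infty}G(t)\ \le\ \widehat g_{\mathbf i}.\qquad\square
$$
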